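# On Replacing Many Mallows Samples by One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ voters perturb the same hidden permutation of $n$ items according to the Mallows model, with known parameters $\beta_1,\dots,\beta_m$. We ask when one sample with parameter $\beta$ can be converted, without knowledge of the hidden permutation, into $m$ rankings with the joint law of theirs. Exact conversion requires $\beta\ge\sum_u\beta_u$. We show that it is possible, in polynomially many arithmetic operations, whenever $\beta\ge\sum_u\beta_u+\ln\rho$, where $\rho=3.2336\ldots$ is the limiting growth rate of the positive braid monoids. No smaller constant works for all $n$ and all crowds. For $n\le4$ and for all large $n$, the best constant is the logarithm of the growth rate of the monoid on $n$ strands. If a total variation error $\epsilon$ is allowed, the Euclidean norm takes over: with $V=\sum_u\beta_u^2$ and $L=\ln(n/\epsilon)\ge V/2$, it suffices that $\beta\ge\sqrt{2VL}-V/2+4$. For fixed $\epsilon$ this is optimal to leading order when $1/\ln n\ll V\le 2\ln n$ and $\max_u\beta_u\ll\sqrt{V/\ln n}$.

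**Keywords and phrases** Mallows model, Comparison of experiments, Braid monoids

## 1 Introduction

In the Mallows model [15], a voter reports a permutation whose probability decays exponentially in its Kendall tau distance from a hidden permutation. The rate of decay $\beta$ measures how careful the voter is. Chierichetti, Dasgupta, Kumar, and Lattanzi [7] considered a crowd in which each voter has a separate parameter $\beta_u$ and reports once. They gave two sufficient conditions for reconstruction. A crowd suffices if $\sum_u\min(\beta_u^2,1)$ is a large multiple of $\ln n$, and a lone voter suffices, with failure probability $\epsilon$, if $\beta\ge\ln(n/\epsilon)$.

These two conditions suggest an exchange rate between crowds and individuals. But reconstruction is only one use of the data. Someone who can either hire one critic or poll many diners may want the best restaurant, a shortlist, or the odds of a particular ordering. By Blackwell's theorem [2], the critic is at least as useful for every such purpose exactly when the poll can be simulated from the critic's ranking. We then say that the critic *replaces* the crowd. How careful must the critic be?

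For Gaussian observations, precisions add, and a better observation is turned into a worse one by adding noise. The Mallows model behaves differently. Let $A=\sum_u\beta_u$. Replacement requires $\beta\ge A$, and we prove that
$$\beta\ \ge\ A+\ln\rho,\qquad \ln\rho=1.1736\ldots,$$
suffices for every crowd and every $n$. The simulation is exact and takes $O(mn^5)$ arithmetic operations. The constant cannot be lowered, even for a crowd of one. In fact, for $n\le 4$ and for all large $n$, the best constant on $n$ items is $\ln\rho_n$, where $\rho_n$ is the growth rate of the positive braid monoid on $n$ strands. For three items $\rho_n$ is the golden ratio. For the finitely many remaining $n$ we place the best constant between $\ln\rho_n$ and $\ln3.2$. Failure is not a matter of tiny errors: if the parameters are fixed and exact replacement fails for some $n$, then the error of every simulator tends to 1 exponentially fast as $n$ grows.

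We then allow the crowd to grow with $n$ and the simulator to err. Let $V=\sum_u\beta_u^2$. Suppose $1/\ln n\ll V\le2\ln n$ and $\max_u\beta_u\ll\sqrt{V/\ln n}$. We show that the optimal error drops from $1-o(1)$ to $o(1)$ at
$$\beta=(1+o(1))\big(\sqrt{2V\ln n}-V/2\big).$$
The upper bound holds without the assumptions on $\max_u\beta_u$ and on the lower limit for $V$.

Earlier work on the model treats specific tasks, such as recovering the center [4], estimating parameters [6], and separating experts from non-experts [8]. For two items, our exact result is the known fact that randomized response dominates every binary experiment with the same likelihood ratio bound [12]. For $n\ge3$ we know of no published replacement bound other than $\beta\ge\ln(n/\epsilon)$, which works by revealing the hidden permutation and is never exact.

Our proofs concern the inverse of the matrix $(q^{\kappa(v,w)})$. Zagier [18] computed its determinant, and Liu and Moitra [14] used this to learn Mallows mixtures. Bożejko and Speicher [3] found an inclusion–exclusion recursion for the inverse, which Meljanac and Svrtan [16] developed in the multiparameter case; identity (4) below is a form of it. What we need is the sign of the inverse applied to a likelihood. Our ratio arguments are in the style of Dobrushin [9] and of Scott and Sokal [17]. The facts about braids are from Abbes, Gouëzel, Jugé, and Mairesse [1] and from Flores and González-Meneses [10], who identified $\rho$ with a constant from the theory of the partial theta function.

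## 2 Preliminaries

Let $n\ge2$. We write an ordering of a set of items as a *word*, and $\bar w$ for the reversal of $w$. For words on the same items, $\kappa(v,w)$ counts the pairs that they order differently. The model $\mathcal M(\sigma,\beta)$ gives $\pi$ probability $q^{\kappa(\sigma,\pi)}/Z$, where $q=e^{-\beta}$ and $Z$ does not depend on $\sigma$.

A *crowd* is a vector $\vec\beta=(\beta_1,\dots,\beta_m)$ of positive numbers, with $A=\sum\beta_u$ and $V=\sum\beta_u^2$. It reports $\tau=(\tau_1,\dots,\tau_m)$, with independent $\tau_u\sim\mathcal M(\sigma,\beta_u)$. Let $f_\tau(\sigma)$ be the probability of this report.

A *simulator* is a randomized map $\pi\mapsto\tau$. It may depend on $\beta$ and $\vec\beta$, but not on $\sigma$. Its error is the maximum over $\sigma$ of the total variation distance between the law of the crowd's report and the law of its output on $\pi\sim\mathcal M(\sigma,\beta)$. Let $\Delta_n(\beta,\vec\beta)$ be the least possible error. We say that $\beta$ *replaces* $\vec\beta$ on $n$ items if $\Delta_n=0$. We write $[p]$ for the indicator of a predicate $p$.

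▶ **Lemma 1.** *Let $\sigma=\sigma_1\cdots\sigma_M$ be a concatenation and let $\pi\sim\mathcal M(\sigma,\beta)$. The restrictions $\pi_i$ of $\pi$ to the items of $\sigma_i$ are independent, with laws $\mathcal M(\sigma_i,\beta)$. They are independent of the pattern in which $\pi$ interleaves them, and the law of this pattern does not depend on the order inside any $\sigma_i$.*

**Proof.** The distance $\kappa(\sigma,\pi)$ is $\sum_i\kappa(\sigma_i,\pi_i)$ plus a function of the pattern. ◀

▶ **Theorem 2** ([18]). *For $0\le q<1$, the matrix $Q=(q^{\kappa(v,w)})$, indexed by the words on any finite set, is invertible.*

Define polynomials by $H_0=1$ and
$$H_n(r)=\sum_{k=1}^n(-1)^{k-1}r^{\binom k2}H_{n-k}(r).$$
Thus $H_2=1-r$, $H_3=(1-r)(1-r-r^2)$, and $H_4=1-3r+r^2+2r^3-r^6$. The series $1/H_n$ counts positive braids on $n$ strands by length. Let $\rho_n$ be the exponential growth rate of its coefficients, so that $\rho_2=1$.

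▶ **Theorem 3** ([1, Corollary 3.5], [10, Theorem 6.17]). *The number $1/\rho_n$ is the smallest positive root of $H_n$, and it is simple. The sequence $\rho_n$ is nondecreasing and tends to $\rho=3.233636\ldots$.*

## 3 The Signed Kernel

In this section we solve the linear equations that an exact simulator must satisfy, and give a criterion for the solution to be positive.

Call $f$ *pairwise* if $f(w)$ is a positive constant times $\prod\phi_{ab}$, where all $\phi_{ab}>0$ and the product is over pairs with $a$ before $b$ in $w$. The same product defines $f$ on words on any subset of the items. Put $p_{ab}=q\phi_{ba}/\phi_{ab}$ and
$$P(w,v)=q^{\kappa(w,v)}\frac{f(v)}{f(w)}=\prod p_{ab},$$
where the last product is over pairs with $a$ before $b$ in $w$ and $b$ before $a$ in $v$. On each subset of items, $P$ is conjugate to $Q$ by a diagonal matrix. Hence there is a unique function $G$ on words such that
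$$\sum_vP(w,v)G(v)=1\quad\text{for every word }w.\tag{1}$$

Each $f_\tau$ is pairwise; write $G_\tau$ for its $G$. By Theorem 2, the equations $\sum_\pi Z^{-1}q^{\kappa(\sigma,\pi)}K(\pi,\tau)=f_\tau(\sigma)$ have the unique solution
$$K(\pi,\tau)=Z\,(Q^{-1}f_\tau)(\pi)=Z f_\tau(\pi)G_\tau(\pi).\tag{2}$$
The rows of $K$ sum to 1, because $\sum_\tau f_\tau=1$ and the rows of $Q$ sum to $Z$. So $\beta$ replaces $\vec\beta$ if and only if $G_\tau(\pi)\ge0$ for all $\pi$ and $\tau$.

▶ **Lemma 4.** *If $w=x_1\cdots x_k$, then $\sum_vP(w,v)G(v)=\prod_iG(x_i)$, where $v$ ranges over the shuffles of $x_1,\dots,x_k$.*

**Proof.** Call the sum $S(x_1,\dots,x_k)$. If an arbitrary $v$ has restrictions $v_1,\dots,v_k$ to the blocks, then $P(w,v)=\prod_iP(x_i,v_i)\cdot P(v_1\cdots v_k,v)$. So (1) reads
$$\sum_{v_1,\dots,v_k}\prod_iP(x_i,v_i)\,S(v_1,\dots,v_k)=1.$$
This holds for every ordering of each block. The matrix of this system is a tensor product of invertible matrices, and $\prod_iG(v_i)$ is a solution. ◀

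A *splitting* of $w$ is a factorization into nonempty consecutive blocks. Let $b(x)=P(x,\bar x)$, and define
$$z(x)=(-1)^{|x|-1}b(x)G(\bar x),\qquad F(w)=\sum_{w=x_1\cdots x_k}\ \prod_i(-1)^{|x_i|-1}b(x_i).\tag{3}$$
Let $R_w(v)$ be the splitting of $w$ into maximal blocks whose items appear in reverse order in $v$.

▶ **Lemma 5.** *For every word $w$,*
$$G(w)=\sum_{w=x_1\cdots x_k}\ \prod_iz(x_i),\tag{4}$$
$$G(w)=\sum_vP(\bar w,v)G(v)\prod_{x\in R_w(v)}F(x).\tag{5}$$

**Proof.** A splitting $x_1\cdots x_k$ refines $R_w(v)$ exactly when $v$ is a shuffle of $\bar x_1,\dots,\bar x_k$. In that case $P(w,v)=\prod_ib(x_i)\cdot P(\bar x_1\cdots\bar x_k,v)$. The signs $\prod_i(-1)^{|x_i|-1}$ of the refinements of $R_w(v)$ sum to zero unless all blocks of $R_w(v)$ are singletons, that is, unless $v=w$. Substitute this expression for $[v=w]$ in $G(w)=\sum_v[v=w]P(w,v)G(v)$, exchange the sums, and apply Lemma 4. This gives (4).

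Since $\bar w=\bar x_k\cdots\bar x_1$, Lemma 4 also expresses $\prod_iG(\bar x_i)$ as the sum of $P(\bar w,v)G(v)$ over the same shuffles. Substituting this in (4) and exchanging the sums gives (5). ◀

The point of (5) is that its weights $P(\bar w,v)G(v)$ sum to 1.

▶ **Lemma 6.** *Suppose that $F$ is positive on all words whenever $q$ is replaced by $tq$, for $0\le t\le1$. Then $G$ is positive on all words.*

**Proof.** The function $G$ is continuous in $t$ and equals 1 at $t=0$. Suppose there is a first $t$ at which some $G(w)$ vanishes. At this $t$ we have $G\ge0$, so (5) writes $G(w)$ as an average of positive numbers, a contradiction. ◀

Grouping (4) by its first block gives, for $|w|=k$ and with $G=1$ on the empty word,
$$G(w)=\sum_{j=1}^{k-1}z(w_{\le j})G(w_{>j})+(-1)^{k-1}b(w)G(\bar w).\tag{6}$$
For $k\ge2$, this equation and its counterpart for $\bar w$ form a $2\times2$ system with determinant $1-q^{k(k-1)}\neq0$. Dynamic programming over the blocks of $w$ and their reversals therefore computes $G(w)$ in $O(k^3)$ operations.

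## 4 An Inequality for Braid Polynomials

A *table* of length $l$ is an array $s=(s_{ij})_{1\le i<j\le l}$ with entries in $[0,1]$ such that
$$s_{ik}\ge s_{ij}s_{jk}\qquad(i<j<k).$$
For $0\le r<1$, define $b$ on intervals, and $F(s)$, by (3) with $p_{ij}=rs_{ij}$. The empty table has $F=1$, and the all-ones table has $F=H_l(r)$. We show that, in the range of $r$ that we need, the all-ones table minimizes $F$.

Tables of a given length form a compact set. Restrictions and reversals of tables are tables, and reversal preserves $F$. The concatenation $s\oplus s'$, with all cross entries equal to 1, is also a table. We write $\bullet$ for the table of length one and $s_{>j}$ for $s$ without its first $j$ indices. Expanding by the first block gives
$$F(s)=\sum_{j\ge1}(-1)^{j-1}b([1,j])\,F(s_{>j}).\tag{7}$$

When $F$ is positive on tables of length at most $l$, define
$$\alpha_0=0,\qquad\alpha_l=\max_{1\le|s|\le l}\ r^2\,\frac{F(s_{>1})}{F(s)}\quad(l\geq1).$$
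By reversal, deleting the last index instead gives the same maximum. Note that $\alpha_l\ge r^2$ for $l\ge1$.

Fix $n$. Call $r$ *safe* if $F>0$ on tables of length at most $n-2$, and $\alpha_k+\alpha_l\le1/2$ whenever $k+l\le n-2$.

▶ **Lemma 7.** *Every $r\le1/4$ is safe.*

**Proof.** We show by induction on the length that $F(s)\ge F(s_{>1})/2>0$. By the inductive hypothesis, the $(j+1)$st term of (7) is at most $2r^j\le1/2$ times the $j$th in absolute value. So the sum is at least half of its first term. Hence $\alpha_l\le2r^2\le1/8$. ◀

▶ **Lemma 8.** *If $r$ is safe, then $F(s)\ge H_l(r)$ for every table $s$ of length $l\le n$.*

**Proof.** The entries $\max(s_{ij},\epsilon)$ form a table, so by continuity we may assume that $s_{ij}=e^{-d_{ij}}$ with $d_{ij}$ finite. Then $d_{ik}\le d_{ij}+d_{jk}$, and $s^t=(e^{-td_{ij}})$ is a table for all $t\in[0,1]$.

For an interval $J$ with $|J|\ge2$, let $D(J)$ be the sum of $d_{ij}$ over the pairs in $J$. Let $U(J)\ge0$ be the product of $b(J)$ and the values of $F$ on the parts to the left and right of $J$, all evaluated at $s^t$. Then
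$$\frac{d}{dt}F(s^t)=\sum_{|J|\ge2}(-1)^{|J|}D(J)U(J).$$

Let $J=[i,j]$ have odd size, and put $J^-=[i,j-1]$ and $J^+=[i+1,j]$. Every pair in $J$ except $(i,j)$ lies in $J^-$ or $J^+$, and $d_{ij}\le d_{i,i+1}+d_{i+1,j}$. Hence
$$D(J)\le2D(J^-)+2D(J^+).$$
Charge the negative term of $J$ to $J^-$ and $J^+$ according to this inequality.

Now let $C$ be an interval of even size, with $k$ indices to its left and $k'$ to its right. Extending $C$ one step to the left multiplies $U(C)$ by at most $\alpha_k$. Extending it one step to the right multiplies $U(C)$ by at most $\alpha_{k'}$. So the total charge on $C$ is at most
$$2(\alpha_k+\alpha_{k'})D(C)U(C)\le D(C)U(C).$$
The derivative is therefore nonnegative, and $F(s)\ge F(s^0)=H_l(r)$. ◀

The next lemma goes in the other direction: positivity improves the bounds on the ratios.

▶ **Lemma 9.** *Let $1/4\le r\le5/16$, and suppose that $F>0$ on tables of length at most $n$. Then $\alpha_k+\alpha_l\ne1/2$ whenever $k+l\le n-2$.*

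**Proof.** Suppose that $\alpha=\alpha_k\le\gamma=\alpha_l$ and $\alpha+\gamma=1/2$. Let $R$ be a table attaining $\gamma$. Let $L$ be the reversal of a table attaining $\alpha$, or the empty table if $k=0$. Put
$$c_j=b([1,j])\,\frac{F(R_{>j})}{F(R)}\quad(0\le j\le|R|),\qquad E_R=\sum_j(-r)^jc_j,$$
with $c_j=0$ for $j>|R|$. Then $c_0=1$, $c_1=\gamma/r^2$, and $c_{j+1}\le r^{j-2}\gamma c_j$. Define $c'_i$ and $E_L$ in the same way, reading $L$ from the right. Expanding by the first block shows that $E_R=F(\bullet\oplus R)/F(R)>0$, and likewise $E_L>0$.

*A lower bound on $E_LE_R$.* In $L\oplus\bullet\oplus\bullet\oplus R$, the two middle indices lie either in different blocks or in the same block. Thus
$$0<\frac{F(L\oplus\bullet\oplus\bullet\oplus R)}{F(L)F(R)}=E_LE_R-r\sum_{i,j\ge0}(-1)^{i+j}t_{ij},\qquad t_{ij}=r^{2i+2j+ij}c'_ic_j.$$
We have $t_{i+1,j}\le\alpha t_{ij}$ and $t_{i,j+1}\le\gamma t_{ij}$. So the sums $\sum_{i+j=d}t_{ij}$ decrease with $d$, and the first two are $1$ and $1/2$. The alternating sum is therefore at least $1/2$, and
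$$E_LE_R>r/2.\tag{8}$$

*An upper bound on each factor.* Let $g_j=c_{j+1}-c_{j+2}+\cdots$. By (7), $g_0=1$, and so $g_1=\gamma/r^2-1$. Since $c_j=g_{j-1}+g_j$ for $j\ge1$, we have $E_R=(1-r)\sum_j(-r)^jg_j$.

For $j\ge1$ we have $0\le g_j\le c_{j+1}$, because $c_2\ge c_3\ge\cdots$. Hence $g_{j+1}\le c_{j+2}\le\gamma(g_j+g_{j+1})$, which gives $g_{j+1}\le\frac{\gamma}{1-\gamma}g_j\le g_j$. Truncating the alternating sum after $g_2$ yields
$$E_R\le(1-r)h(\gamma),\qquad h(x)=1-(x-r^2)\Big(\frac1r-\frac{x}{1-x}\Big).$$
If $L$ is nonempty, then similarly $E_L\le(1-r)h(\alpha)$.

*The contradiction.* If $L$ is empty, then $E_L=1$ and $\gamma=1/2$. In this case
$$h(1/2)\le1-\tfrac{103}{256}\cdot\tfrac{11}5<\tfrac18\le \tfrac r2,$$
contrary to (8).

Otherwise, write $\alpha=1/4-\delta$ and $\gamma=1/4+\delta$. Since $\alpha\ge r^2\ge1/16$, we have $\gamma\le7/16$. Put
$$h_0=h(1/4)=\frac{13}{12}+r-\frac{r^2}3-\frac1{4r},\qquad\xi=\frac1r-\frac13,\qquad\eta=\frac1r-\frac{11}9.$$
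From $\alpha/(1-\alpha)\le1/3$ we get $h(\alpha)\le h_0+\xi\delta$. Also,
$$h(\gamma)=h_0-\frac\delta r+\frac{\delta\gamma}{1-\gamma}+\Big(\frac14-r^2\Big)\frac{4\delta}{3(1-\gamma)}\le h_0-\frac\delta r+\frac{7\delta}9+\frac{4\delta}9=h_0-\eta\delta.$$
By the AM–GM inequality,
$$\frac{E_LE_R}{r}\le\frac{(1-r)^2h_0^2}{r}\cdot\frac{(\xi+\eta)^2}{4\xi\eta}.$$
Both factors increase with $r$ on $[1/4,5/16]$. The second does because $\xi/\eta>1$ increases. For the first, $0<h_0<3/5$ and $h_0'>3$, so $h_0'/h_0>5>\frac1{1-r}+\frac1{2r}$. At $r=5/16$ the product equals
$$\frac{121}{80}\Big(\frac{721}{1280}\Big)^2\frac{11881}{11481}<0.497,$$
again contrary to (8). ◀

Define $\rho_n^*=\rho_n$ for $n\le4$, and $\rho_n^*=\max(\rho_n,16/5)$ for $n\ge5$. By Theorem 3, $\rho_n^*\le\rho$ for all $n$, and $\rho_n^*=\rho_n$ for all large $n$.

▶ **Theorem 10.** *If $0\le r<1/\rho_n^*$, then $F(s)\ge H_l(r)>0$ for every table of length $l\le n$.*

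**Proof.** Theorem 3 gives $H_l(r)>0$. By Lemma 8 it remains to show that $r$ is safe.

For $n\le4$, only $\alpha_1=r^2$ and $\alpha_2=r^2/(1-r)$ are involved. There is nothing to check for $n=2$. For $n=3$ we have $r^2<1/\rho_3^2<1/2$. For $n=4$, the inequality $H_4(0.48)<0$ gives $r<0.48$, so $2\alpha_1$ and $\alpha_2$ are both below $1/2$.

For $n\ge5$, let $r_0$ be the supremum of those $r$ for which all of $[0,r]$ is safe. Lemma 7 gives $r_0\ge1/4$. Suppose that $r_0<1/\rho_n^*$. By Lemma 8 and continuity, at $r_0$ every table of length $l\le n$ has $F\ge H_l(r_0)>0$. By compactness, $F$ stays positive near $r_0$, and the $\alpha_l$ are continuous there. So $\alpha_k+\alpha_l\le1/2$ at $r_0$ for $k+l\le n-2$, and Lemma 9 makes all these inequalities strict. A neighborhood of $r_0$ is then safe, a contradiction. ◀

## 5 Exact Replacement

▶ **Theorem 11** (Exact replacement). *If $\beta\ge A+\ln\rho_n^*$, then $\beta$ replaces $\vec\beta$ on $n$ items. In particular, $\beta\ge A+\ln\rho$ suffices for every $n$. Given $e^{-\beta}$, the numbers $e^{-\beta_u}$, and uniform random reals, the simulator uses $O(mn^5)$ arithmetic operations.*

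**Proof.** Fix $\tau$. For $f=f_\tau$ we have $p_{ab}=rs_{ab}$, where
$$r=e^{A-\beta},\qquad s_{ab}=\exp\Big(-2\sum_u\beta_u\,[a\text{ precedes }b\text{ in }\tau_u]\Big).$$
A voter who puts $a$ before $c$ must put $a$ before $b$ or $b$ before $c$. Hence $s_{ac}\ge s_{ab}s_{bc}$, and reading $s$ along any word gives a table. Replacing $q$ by $tq$ replaces $r$ by $tr$. If $r<1/\rho_n^*$, then Theorem 10 and Lemma 6 give $G_\tau>0$. If $r=1/\rho_n^*$, then $G_\tau\ge0$ by continuity. So (2) is a Markov kernel.

To sample from it, generate $\tau_1,\tau_2,\dots$ in turn, one position at a time. Let $E$ be the event that the report begins with a given partial transcript, and let $f_E(\sigma)$ be its probability under $\sigma$. Summing over the orders of the unlisted items of a voter gives a Mallows normalizing constant, which does not depend on $\sigma$. So $f_E$ is pairwise, with one factor for each comparison that the transcript has decided. By linearity, $K(\pi,E)=Zf_E(\pi)G(\pi)$, where $G$ belongs to $f_E$. This is computed in $O(n^3)$ operations by (6). There are $mn$ positions, each with at most $n$ candidates. ◀

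For example, one sample with parameter $\beta>\ln\rho$ yields $\lfloor(\beta-\ln\rho)/\beta'\rfloor$ independent samples with parameter $\beta'$. We next show that neither term in Theorem 11 can be improved.

▶ **Theorem 12.** *If $\beta$ replaces $\vec\beta$, then $\beta\ge A$. Moreover, let $n\ge3$, and let $c<\ln\rho_n$ be sufficiently close to $\ln\rho_n$. Then there is $A_0=A_0(n,c)$ such that $\beta=A+c$ replaces no crowd with $A\ge A_0$ on $n$ items.*

**Proof.** An adjacent swap in $\sigma$ changes the probability of each $\pi$ by a factor of at most $e^\beta$. The same then holds for each output of a simulator. The swap changes the probability of the report $(\sigma,\dots,\sigma)$ by the factor $e^A$, so $\beta\ge A$.

For the second claim put $r=e^{-c}$. Since $1/\rho_n$ is a simple root, $H_n(r)<0$. Fix a word $w$ and take $\tau_u=\bar w$ for all $u$. If $a$ precedes $b$ in $w$, then $p_{ab}=r$ and $p_{ba}=re^{-2A}$. So $G_\tau$ depends on the crowd only through $A$.

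As $A\to\infty$, the matrix $P$ on each subset converges, and $\det P=\det Q\to1$. Hence $G_\tau$ converges to the solution of (1) with every such $p_{ba}$ equal to 0. In this limit, for each block $x$ of $w$, row $\bar x$ of $P$ is a unit vector, so $G(\bar x)=1$. Now (4) gives $G_\tau(w)\to H_n(r)<0$. ◀

Thus the least $c$ such that $\beta\ge A+c$ always suffices on $n$ items lies in $[\ln\rho_n,\ln\rho_n^*]$. It equals $\ln\rho_n$ for $n\le4$ and for all large $n$, and it tends to $\ln\rho$. Every failure also persists in a strong form.

▶ **Theorem 13.** *If $\beta$ does not replace $\vec\beta$ on $k$ items, then there is $c=c(k,\beta,\vec\beta)>0$ such that $\Delta_n(\beta,\vec\beta)\ge1-2e^{-cn}$ for all $n\ge k$.*

**Proof.** On $k$ items, choose $\pi^*$ and $\tau^*$ with $K(\pi^*,\tau^*)<0$, and put $h(\sigma)=-Q^{-1}(\pi^*,\sigma)$. Then
$$\sum_\sigma h(\sigma)q^{\kappa(\sigma,\pi)}\le0\ \text{ for every }\pi,\qquad\mu:=\frac1{k!}\sum_\sigma h(\sigma)f_{\tau^*}(\sigma)>0.$$
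Take $M=\lfloor n/k\rfloor$ disjoint groups of $k$ items, each identified with the original set. Let $\sigma$ consist of independent uniform orderings $\sigma_1,\dots,\sigma_M$ of the groups, followed by the remaining items in a fixed order. Put
$$Y=\sum_ih(\sigma_i)\,[\tau\text{ restricted to group }i\text{ is }\tau^*].$$
For the true crowd, Lemma 1 shows that the terms are independent with mean $\mu$.

For a simulator, condition on $\pi$ and $\tau$. By Lemma 1 the $\sigma_i$ are then independent, with laws proportional to $q^{\kappa(\sigma_i,\pi_i)}$. So the terms are independent with nonpositive means. By Hoeffding's inequality [11], the event $Y>M\mu/2$ has probability at least $1-e^{-c'M}$ for the crowd and at most $e^{-c'M}$ for the simulator. Averaging over $\sigma$ completes the proof. ◀

## 6 Approximate Replacement

The lower bound $\beta\ge A$ comes from unanimous reports, which a large crowd almost never produces. We now determine what is needed when rare reports may be ignored. Define
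$$\lambda(V,L)=\min_{T\ge1}\Big(\frac LT+\frac{(T-1)V}2\Big)=\begin{cases}\sqrt{2VL}-V/2&\text{if }V\le2L,\\ L&\text{otherwise.}\end{cases}$$
We will show that the negative part of the kernel (2) has little mass. This takes three lemmas.

▶ **Lemma 14.** *Let $q\le1/4$ and $|w|=k\ge1$. There are coefficients $c_w(v)$, not depending on $f$, such that $G(w)=\sum_vc_w(v)f(v)/f(w)$ and $\sum_v|c_w(v)|\le2^{k-1}$.*

**Proof.** The case $k=1$ is trivial. For $k\ge2$, use induction and $b(x)=q^{\binom{|x|}2}f(\bar x)/f(x)$. The terms $j<k$ of (6) have an expansion of the stated form, with coefficients of total absolute value at most
$$2^{k-2}\sum_{j\ge1}q^{\binom j2}\le\frac{2^{k-2}}{1-q}.$$
Solving the $2\times2$ system for $f(w)G(w)$ and $f(\bar w)G(\bar w)$ multiplies this bound by at most $1/(1-q^{\binom k2})$. Finally, $(1-q)^{-2}\le2$. ◀

▶ **Lemma 15.** *Let $x$ and $v$ be words on $k\ge2$ items, and let $N=\binom k2$, $L>0$, and $\lambda=\lambda(V,L)$. If $\tau$ is the crowd's report with center $x$, then $\Lambda=f_\tau(v)/f_\tau(x)$ satisfies*
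$$E\big[\Lambda\,[\Lambda>e^{\lambda N}]\big]\le e^{\lambda N-L}.$$

**Proof.** We use a moment bound familiar from differential privacy [5]. The variable $\ln\Lambda$ is a sum of independent terms bounded by $\beta_uN$ in absolute value. So $\psi(t)=\ln E\Lambda^t$ has $\psi''\le VN^2$. Also $\psi(0)=\psi(1)=0$. Hence $\psi(t)\le t(t-1)VN^2/2$ for $t\ge1$, and the expectation in the statement is at most
$$e^{\lambda N}\exp\big(-t\lambda N+t(t-1)VN^2/2\big).$$
Let $T$ attain the minimum defining $\lambda$, so that $T\lambda=L+T(T-1)V/2$. If $N\le T$, take $t=T/N$; the exponent is at most $-T\lambda+T(T-1)V/2=-L$. If $N>T$, take $t=1$; the exponent is $-\lambda N\le-L$. ◀

Let $\zeta$ assign real weights to the intervals $J\subseteq\{1,\dots,n\}$ with $|J|\ge2$. For a set $X$, let $\Xi_\zeta(X)$ be the sum of $\prod\zeta(J)$ over all families of disjoint such intervals contained in $X$. We omit $X$ when it is the whole set. The following is the standard argument of [9].

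▶ **Lemma 16.** *If $|\zeta(J)|\le12^{1-|J|}$ for all $J$, then $\Xi_\zeta(X)\ge\Xi_\zeta(X\setminus\{a\})/2>0$ for all $a\in X$.*

**Proof.** We have $\Xi_\zeta(X)=\Xi_\zeta(X\setminus\{a\})+\sum_{a\in J\subseteq X}\zeta(J)\Xi_\zeta(X\setminus J)$. By induction, $0<\Xi_\zeta(X\setminus J)\le2^{|J|-1}\Xi_\zeta(X\setminus\{a\})$. It remains to note that $\sum_{k\ge2}k\,6^{1-k}=11/25<1/2$. ◀

▶ **Theorem 17** (Approximate replacement). *For every crowd and every $0<\epsilon<1$, if $\beta\ge\lambda(V,\ln(n/\epsilon))+4$, then $\Delta_n(\beta,\vec\beta)\le\epsilon$.*

**Proof.** Put $L=\ln(n/\epsilon)$ and $\lambda=\lambda(V,L)$. Fix $\pi$, label the items so that $\pi=12\cdots n$, and let $\tau$ be the crowd's report with center $\pi$. By (2) and (4), $G_\tau(\pi)=\Xi_z$ and
$$\sum_\tau|K(\pi,\tau)|=Z\,E|\Xi_z|,\qquad1=Z\,E\,\Xi_z.$$
The weight $z(J)$ depends only on the restriction of $\tau$ to $J$. By Lemma 1, the weights of disjoint intervals are independent.

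Let $|J|=k\ge2$ and $N=\binom k2$. By Lemma 14, $z(J)$ is a fixed linear combination of the likelihood ratios $\Lambda$ of Lemma 15, with coefficients of total absolute value at most $2^{k-1}q^N$. Splitting each $\Lambda$ according to whether $\Lambda\le e^{\lambda N}$ gives $z=z'+z''$. Since $q\le e^{-\lambda-4}$ and $2e^{-4}<1/24$,
$$|z'(J)|\le24^{1-k},\qquad E|z''(J)|\le e^{-L}\,24^{1-k}.$$

Expand $\Xi_z$ according to the family of intervals that use $z''$. Each term is a product of weights $z''(J)$ and of $\Xi_{z'}$ on the remaining items, and the last factor is positive by Lemma 16. The triangle inequality and independence give
$$E|\Xi_z|\le\Xi_{\zeta_1},\qquad E\,\Xi_z=\Xi_{\zeta_0},\qquad\text{where }\ \zeta_1=Ez'+E|z''|,\quad\zeta_0=Ez.$$
Every $\zeta$ on the segment from $\zeta_0$ to $\zeta_1$ satisfies the hypothesis of Lemma 16. Hence $0<\partial\ln\Xi_\zeta/\partial\zeta(J)\le2^{|J|}$ on this segment, and
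$$\ln\frac{\Xi_{\zeta_1}}{\Xi_{\zeta_0}}\le n\sum_{k\ge2}2^k\cdot2e^{-L}\,24^{1-k}=\frac{4\epsilon}{11}.$$

So $\sum_\tau|K(\pi,\tau)|\le1+\epsilon$, and the negative entries of each row have total mass at most $\epsilon/2$. Delete them and renormalize. This changes each row by at most $\epsilon$ in $\ell_1$ norm and gives the required simulator. ◀

We now show that the function $\lambda$ is the correct one when no voter dominates.

▶ **Theorem 18.** *Fix $0<\delta<1$. As $n\to\infty$, suppose that $V\le2\ln n$, $V\ln n\to\infty$, and $\max_u\beta_u=o(\sqrt{V/\ln n})$. If $\beta\le(1-\delta)\lambda(V,\ln n)$, then $\Delta_n(\beta,\vec\beta)\to1$.*

**Proof.** Put $L=\ln n$ and $a=\sqrt{V/(2L)}\in(0,1]$. Then $\lambda=(2a-a^2)L\ge aL\to\infty$. Let $\gamma=\lambda-\delta aL/2$, so that $\gamma-\beta\to\infty$.

Draw $\sigma$ as in Theorem 13, with $M=\lfloor n/2\rfloor$ groups of size two. For pair $i$ let $X_i=\sum_u\pm\beta_u$, with a plus sign when $\tau_u$ orders the pair as $\sigma$ does. Note that $|X_i|$ is a function of $\tau$ alone. Let $S$ count the pairs with $|X_i|>\gamma$, and let $W$ count those with $X_i<-\gamma$. Let $p=\Pr[|X_i|>\gamma]$ for the true crowd, and put $\theta=1/(1+e^\beta)$. Consider the event
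$$\mathcal E=\{S\ge Mp/2,\ \ W\le\theta S/2\}.$$

For the true crowd, $S$ is binomial with mean $Mp$. Given $\tau$, pair $i$ has $X_i<0$ with probability at most $e^{-|X_i|}$. The Chernoff and Markov inequalities give $\Pr[\mathcal E^c]\le e^{-Mp/8}+2e^{-\gamma}/\theta$, and the last term tends to 0.

For a simulator, condition on $\pi$ and $\tau$. The true orders of the pairs are independent, and each of the two orders has probability at least $\theta$. So $W$ dominates a binomial variable with parameters $S$ and $\theta$, and $\Pr[\mathcal E]\le e^{-\theta Mp/16}$. It therefore suffices to prove that $npe^{-\beta}\to\infty$.

We use Kolmogorov's converse exponential inequality [13, Lemma 8.1]. If a sum of independent centered variables, each bounded by $b$, has variance $v$, and if $y>0$, $y^2/v\to\infty$, and $yb/v\to0$, then the sum exceeds $y$ with probability at least $\exp(-(1+o(1))y^2/(2v))$.

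Here $EX_i=\sum_u\beta_u\tanh(\beta_u/2)=(1+o(1))V/2$ and $\operatorname{Var}X_i=(1+o(1))V$. With $t=1-a$,
$$\gamma-EX_i=\big(t-\delta/4+o(1)\big)\sqrt{2VL}.$$
Hence $p\ge n^{-\max(t-\delta/4,\,0)^2-o(1)}$. (When $t-\delta/4$ is small or negative, apply the inequality with an arbitrarily small positive constant in its place.) Also $\beta\le(1-\delta)(1-t^2)L$. For all $t\in[0,1]$,
$$(1-\delta)(1-t^2)+\max(t-\delta/4,0)^2\le1-\frac\delta2+\frac{\delta^2}{16}\le1-\frac\delta4.$$
Thus $npe^{-\beta}\ge n^{\delta/4-o(1)}$. ◀

Since $\lambda(V,cL)\le c\lambda(V,L)$ for $c\ge1$, Theorem 17 with $\epsilon=1/\ln n$ matches Theorem 18 up to a factor $1+o(1)$.

As an illustration, take $m$ voters with $\beta_u=m^{-1/2}$, so that $V=1$. Exact replacement is impossible below $\sqrt m$ and possible from $\sqrt m+1.18$ on, for every $n$. If $m\gg\ln n\to\infty$, replacement with vanishing error has its threshold at $(1+o(1))\sqrt{2\ln n}$, however large the crowd is.

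We have not determined the best additive constant for the finitely many $n\ge5$ with $\rho_n<3.2$; we expect it to be $\ln\rho_n$. We also make no claim that the simulator of Theorem 17 is efficient.

## References

1. S. Abbes, S. Gouëzel, V. Jugé, and J. Mairesse. Uniform measures on braid monoids and dual braid monoids. arXiv:1607.00565.
2. D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.
3. M. Bożejko and R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. *Mathematische Annalen*, 300:97–120, 1994.
4. M. Braverman and E. Mossel. Sorting from noisy information. arXiv:0910.1191.
5. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In *TCC*, 2016.
6. R. Busa-Fekete, D. Fotakis, B. Szörényi, and M. Zampetakis. Optimal learning of Mallows block model. In *COLT*, 2019.
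7. F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. On reconstructing a hidden permutation. In *APPROX/RANDOM*, pages 604–617, 2014.
8. F. Collas and E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. In *ICML*, pages 2079–2088, 2021.
9. R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. In *Topics in Statistical and Theoretical Physics*, AMS, 1996.
10. R. Flores and J. González-Meneses. On the growth of Artin–Tits monoids and the partial theta function. arXiv:1808.03066.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
12. P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. In *ICML*, 2015.
13. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
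14. A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. In *FOCS*, 2018.
15. C. L. Mallows. Non-null ranking models I. *Biometrika*, 44:114–130, 1957.
16. S. Meljanac and D. Svrtan. Determinants and inversion of Gram matrices in Fock representation of $\{q_{kl}\}$-canonical commutation relations and applications to hyperplane arrangements and quantum groups. arXiv:math-ph/0304040.
17. A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118:1151–1261, 2005.
18. D. Zagier. Realizability of a model in infinite statistics. *Communications in Mathematical Physics*, 147:199–210, 1992.
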